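# UNIVERSALITY OF THE MULTIVARIATE EIGENVALUE PROBLEM FOR EVERY BLOCK SIZE GREATER THAN ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for maximizing correlations between several sets of variables settle for some solution of the multivariate eigenvalue problem (MEP). This paper determines how much that modest goal entails when the block size $d\ge 2$ is fixed and the number of blocks grows. Firstly, finding an approximate critical point of any polynomial-time computable function with Lipschitz gradient on a product of unit spheres in $\mathbb R^d$ is reduced, in polynomial time, to finding any approximate solution of the MEP for a correlation matrix with $d\times d$ blocks. Secondly, with entries and tolerance given in binary, the MEP is shown to be PLS-complete for every even $d$ and CLS-hard for every odd $d\ge3$. The hardness persists if one asks only for a point within a small constant distance, in each block, of an exact solution. The cases $d=2$ and $d=3$ are the mean-field equations for pairwise interacting real and complex qubits.

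*Key words and phrases.* Canonical correlation, multivariate eigenvalue problem, critical point, generating family, PLS-completeness.

## 1. Introduction

Canonical correlation analysis for $m$ sets of $d$ variables leads to the maximization of a quadratic form over a product of spheres [12]. Let $S$ be the unit sphere of $\mathbb R^d$, let $\mathcal M_m=S^m$, and let $A$ be a symmetric matrix with blocks $A_{ij}\in\mathbb R^{d\times d}$. The objective is

$$r(\mathbf x)=\mathbf x^\top A\mathbf x,\qquad \mathbf x=(\mathbf x_1,\dots,\mathbf x_m)\in\mathcal M_m.\tag{1.1}$$

Its critical points are the solutions of the multivariate eigenvalue problem (MEP)

$$A\mathbf x=\Lambda\mathbf x,\qquad \Lambda=\operatorname{diag}\{\lambda_1I,\dots,\lambda_mI\},\qquad \mathbf x\in\mathcal M_m.\tag{1.2}$$

We call $A$ a *correlation matrix* if it is positive definite and $A_{ii}=I$ for all $i$.

Chu and Watterson [5] counted the solutions of (1.2) and analyzed Horst's power method. Conditions for global optimality were found by Hanafi and ten Berge [9] and by Zhang and Chu [17], and global maximization is NP-hard [16]. At the end of [17], Zhang and Chu set optimality aside and asked whether classical eigenvalue techniques, such as the Rayleigh quotient iteration, extend to the MEP. We study whether any technique can solve (1.2) with a cost polynomial in the number of digits requested, as is possible when $m=1$.

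Write $\operatorname{grad}$ for the projected gradient, and call $\mathbf x$ an *$\varepsilon$-critical point* of $f$ if $\|\operatorname{grad}f(\mathbf x)\|\le\varepsilon$. For $f=r$, the projected gradient is twice the usual residual of (1.2). The problem $\mathrm{MEP}_d$ is to find a rational $\varepsilon$-critical point of $r$, given rational $A$ and $\varepsilon>0$ in binary. Maximizers, minimizers and saddle points are all acceptable. For $d=1$ every feasible point is a solution, so we fix $d\ge2$ throughout.

Since a solution always exists, the relevant complexity classes are those of total search problems. The class PLS [13] consists of the problems reducible to finding a local optimum of an efficiently computable potential. Its subclass CLS captures gradient descent on bounded convex polytopes [6]. Both are believed to contain problems with no polynomial-time algorithm.

The closest earlier results are these. Hollender and Zampetakis [10] proved PLS-completeness for critical points of bounded smooth functions given by Turing machines. Fearnley, Goldberg, Hollender and Savani [7] proved CLS-completeness for KKT points of quadratic programs on a box. Second-order points are treated in [15], and unconstrained polynomials, which need not have critical points, in [1]. These results do not cover (1.2), where the objective is an explicit quadratic form, there is no boundary, and the multipliers may have either sign.

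Our main result, Theorem 5.2, is that $\mathrm{MEP}_d$ is universal for every $d\ge2$. The critical point problem for any polynomial-time computable function with Lipschitz gradient on $\mathcal M_m$ reduces to the MEP for a correlation matrix with polynomially many blocks *of the same size $d$*. It follows that $\mathrm{MEP}_d$ is PLS-complete for every even $d$ and CLS-hard for every odd $d\ge3$ (Theorem 6.1). The same hardness holds for locating an exact solution to within $1/(30\sqrt d)$ in each block (Corollary 6.2).

The main difficulty is to lower the degree with small blocks. Auxiliary variables can settle at any critical point, and different choices act differently on the original variables. We overcome this with a quadratic system that reads which choice has been made and retunes itself, so that all choices have the same effect.

Several ingredients are borrowed. The notion of representation in Section 2 is an approximate form of a generating family [11]. Lowering the order of an interaction by separating energy scales is the principle of perturbative gadgets [14]. Gate penalties with a lightly weighted output appear in [7], and diagonally shifted samples for digit extraction appear in [4].

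Section 2 builds two kinds of auxiliary blocks. Section 3 uses them to represent rational functions. General smooth functions are handled in Section 4, and the passage to correlation matrices is made in Section 5. The consequences for complexity are drawn in Section 6.

## 2. Auxiliary blocks

For $d\ge3$, let $\mathcal B$ be the class of polynomials of degree at most two on products of spheres. For $d=2$, write the blocks as $(\cos\theta_i,\sin\theta_i)$ and also allow in $\mathcal B$ linear combinations of the single-block terms $\cos4\theta_i$ and $\sin4\theta_i$. These terms will be removed in Section 5.

We say that a smooth function $F(\mathbf x,\mathbf z)$ on $\mathcal M_\ell\times\mathcal M_k$ *represents $f(\mathbf x)$ within $\varepsilon$* if

$$\operatorname{grad}_{\mathbf z}F=0\quad\Longrightarrow\quad\|\operatorname{grad}_{\mathbf x}F-\operatorname{grad}f\|<\varepsilon.\tag{2.1}$$

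By compactness there is then a $\rho>0$ such that

$$\|\operatorname{grad}_{\mathbf z}F\|\le\rho\quad\Longrightarrow\quad\|\operatorname{grad}_{\mathbf x}F-\operatorname{grad}f\|<\varepsilon-\rho.\tag{2.2}$$

Hence representations compose: a function that represents $F$ within $\rho$ represents $f$ within $\varepsilon$.

**Example 1.** Couple one auxiliary block to a linear function $t(\mathbf x)$ by $F=z_1+t(\mathbf x)z_2$. The critical values in $\mathbf z$ are $\pm\sqrt{1+t(\mathbf x)^2}$. With $k$ such blocks there are $2^k$ independent choices of sign, whereas (2.1) requires every choice to give the same gradient.

Our first block has two well-separated critical points, both degenerate. We call it a *soft block*.

**Lemma 2.1.** *There are $V,U\in\mathcal B$ on $S$, points $\mathbf z^\pm\in S$, and affine functions $w,c$ with $w(\mathbf z^\pm)=0$ and $c(\mathbf z^\pm)=\pm1$, such that the following hold.*

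(a) *If $\varrho$ denotes the distance to $\{\mathbf z^+,\mathbf z^-\}$, then $\|\operatorname{grad}V\|\ge\varrho^3/C$ and $\|\operatorname{grad}U\|\le C\varrho$ for a constant $C$.*

(b) *Near $\mathbf z^s$, $s=\pm1$, there is a smooth tangent field $\partial$ with $\partial w=1$. If $\tau\to0$, $\mathbf z\to\mathbf z^s$ and $\operatorname{grad}V(\mathbf z)=O(\tau^3)$, then*

$$\partial V=-sw^3+o(\tau^3),\qquad \partial U=-sw+o(\tau).$$

*Proof.* For $d\ge3$, take

$$V=2z_1+z_2^2-z_3^2,\qquad U=c=z_1,\qquad w=z_2+z_3,\qquad \mathbf z^\pm=\pm\mathbf e_1.$$

At a critical point of $V$ we have $(1,z_2,-z_3,0,\dots,0)=\lambda\mathbf z$, so $|\lambda|\ge1$. Both $|\lambda|=1$ and $|\lambda|>1$ force $\mathbf z=\pm\mathbf e_1$. In the coordinates $z_2,\dots,z_d$ near $\mathbf e_1$,

$$\partial_2V=-2z_2(z_1^{-1}-1),\qquad \partial_3V=-2z_3(z_1^{-1}+1),\qquad \partial_jV=-2z_j/z_1\quad(j>3).$$

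This gives (a) near $\mathbf e_1$. Under the hypothesis of (b) it gives $z_2=O(\tau)$ and $z_j=O(\tau^3)$ for $j\ge3$, so (b) holds with $\partial=\partial_2$. The isometry $(z_1,z_2,z_3)\mapsto(-z_1,z_3,z_2)$ negates $V$ and $U$ and preserves $w$, which settles the other pole.

For $d=2$, let $a>0$ satisfy $a^4+a^2=1/8$. Since $1/81+1/9<1/8$, we have $1/3<a<1$. Put $w=\sin\theta-a$ and $c=\cos\theta/\sqrt{1-a^2}$, and let $\mathbf z^\pm$ be the zeros of $w$. Define

$$V'(\theta)=-\frac{\sqrt{1-a^2}}{4a}\,w^3(\sin\theta+3a),\qquad U'(\theta)=-\frac{\sqrt{1-a^2}}{1+2a^2}\,w(1+2a\sin\theta).$$

The function

$$w^3(\sin\theta+3a)=\sin^4\theta-6a^2\sin^2\theta+8a^3\sin\theta-3a^4$$

has mean $3/8-3a^2-3a^4=0$ and no third harmonic. Thus $V$ is periodic and belongs to $\mathcal B$. Likewise $U'$ has mean zero and $U\in\mathcal B$. Property (a) holds because $\sin\theta+3a>0$, and (b) holds with $\partial=(\cos\theta)^{-1}\partial_\theta$. □

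The second block, a *reading block*, has a coordinate that does not depend on the critical point chosen.

**Lemma 2.2.** *If $h\ge2$, every critical point of $\zeta_1(h+\zeta_2)$ on $S$ satisfies $\zeta_2=\phi(h):=(\sqrt{h^2+8}-h)/4$.*

*Proof.* The Lagrange equations are $(h+\zeta_2,\zeta_1,0,\dots,0)=\lambda\boldsymbol\zeta$. Hence $\lambda\neq0$, $\zeta_j=0$ for $j>2$, and $1-\zeta_2^2=\zeta_2(h+\zeta_2)$. One root is $\phi(h)$ and the other is less than $-1$. □

Together, the two kinds of blocks allow us to prescribe a different operating point for every sign pattern. For $\alpha>0$, put $\Psi(v)=v^3+\alpha v$.

**Theorem 2.3.** *Let $J\in\mathbb R^{n\times n}$ be symmetric, let $B\in\mathbb R^{q\times n}$, and let $\mathbf p:\{\pm1\}^n\to\mathbb R^n$ be any function. For $\tau>0$ there are $F_\tau\in\mathcal B$ on $\mathcal M_{n+2^n}$ and affine maps $\psi_\tau$ into $\mathbb R^q$ with the following property. Every sequence of critical points of $F_\tau+X^\top\psi_\tau$, with $\tau\to0$ and $\|X\|=1$, has a subsequence along which $X$ converges and $\psi_\tau\to B\mathbf u$, where the limits satisfy*

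$$s_i\big[\Psi(p_i+u_i)-\Psi(p_i)\big]=(J\mathbf u+B^\top X)_i,\qquad i=1,\dots,n,\tag{2.3}$$

*for some $\mathbf s\in\{\pm1\}^n$ and $\mathbf p=\mathbf p(\mathbf s)$.*

*Proof.* Take soft blocks $\mathbf z_1,\dots,\mathbf z_n$ and put $v_i=w(\mathbf z_i)/\tau$ and $c_i=c(\mathbf z_i)$. For each $\mathbf t\in\{\pm1\}^n$ take a reading block $\boldsymbol\zeta^{\mathbf t}$, and put

$$h_{\mathbf t}(\mathbf c)=2+K\sum_i(1-t_ic_i).$$

As $K\to\infty$, the matrix $[\phi(h_{\mathbf t}(\mathbf s))]_{\mathbf s,\mathbf t}$ tends to $\phi(2)I$. Fix $K$ so that it is invertible. There are then linear functions $\hat{\mathbf p},\hat{\mathbf b}$ of the coordinates $\zeta^{\mathbf t}_2$ such that, for every $\mathbf s$, substituting $\zeta_2^{\mathbf t}=\phi(h_{\mathbf t}(\mathbf s))$ gives

$$\hat{\mathbf p}=\mathbf p(\mathbf s),\qquad \hat b_i=s_i\Psi(p_i(\mathbf s))-(J\mathbf p(\mathbf s))_i.\tag{2.4}$$

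Define $\psi_\tau=B(\mathbf v-\hat{\mathbf p})$ and

$$F_\tau=\sum_i\big[\tau^{-4}V(\mathbf z_i)+\alpha\tau^{-2}U(\mathbf z_i)\big]+\tau^{-1/2}\sum_{\mathbf t}\zeta_1^{\mathbf t}\big(h_{\mathbf t}(\mathbf c)+\zeta_2^{\mathbf t}\big)+\tfrac12\mathbf v^\top J\mathbf v+\hat{\mathbf b}^\top\mathbf v.$$

At a critical point, let $\mu=\max_i\varrho(\mathbf z_i)/\tau$, so that $\mathbf v=O(\mu)$. Multiplying the equation for $\mathbf z_i$ by $\tau$ gives

$$\tau^{-3}\operatorname{grad}V(\mathbf z_i)=O(1+\mu).$$

By Lemma 2.1(a), $\mu^3=O(1+\mu)$. Thus $\mu$ is bounded and $\operatorname{grad}V(\mathbf z_i)=O(\tau^3)$.

Pass to a subsequence along which $\mathbf v$, $X$ and all blocks converge. Then $\mathbf c$ tends to a sign pattern $\mathbf s$. In the equation for a reading block, the terms without the factor $\tau^{-1/2}$ are bounded. Lemma 2.2 therefore applies in the limit, and (2.4) holds there.

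Finally, apply $\tau\partial$ to $F_\tau+X^\top\psi_\tau$ in the block $\mathbf z_i$. The terms with the factor $\tau^{-1/2}$ contribute $O(\tau^{1/2})$. By Lemma 2.1(b), the limit satisfies

$$s_i\Psi(v_i)=(J\mathbf v+\hat{\mathbf b}+B^\top X)_i.$$

This is (2.3) with $\mathbf u=\mathbf v-\mathbf p(\mathbf s)$. □

## 3. Representation of rational functions

We now come to the central construction. For each sign pattern we select a group of soft blocks of equal sign and freeze all the others. The couplings are arranged so that the linear response of the group is parallel to the input $X$. That response depends on the sign, but it disappears on projection to the tangent space of the unit sphere.

**Theorem 3.1.** *For each $q$ there is a $k$ with the following property. For every cubic form $\kappa$ on $\mathbb R^q$ and every $\varepsilon>0$, there are $F\in\mathcal B$ on $\mathcal M_k$ and an affine map $\psi$ such that*

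$$\big\|(I-XX^\top)\big(\psi(\mathbf z)-\nabla\kappa(X)\big)\big\|<\varepsilon$$

*whenever $\|X\|=1$ and $\mathbf z$ is a critical point of $F+X^\top\psi$.*

*Proof.* Let $R=\binom{q+2}{3}$ be the dimension of the space of cubic forms. Regard $\mathbb R^q$ as a coordinate subspace of $\mathbb R^R$, with orthogonal projection $\Pi$.

**Step 1: The couplings.** Arrange $R^2$ sites in an $R\times R$ array. Assign to each site $j$ a unit vector $\mathbf g_j\in\mathbb R^R$, and let $G$ be the matrix with these columns. We require, for every set $\mathcal L$ of $R$ sites, that the submatrix $G_{\mathcal L}$ be invertible and that

$$(G_{\mathcal L}^{-1}X)_j^3,\qquad j\in\mathcal L,\tag{3.1}$$

be a basis of the cubic forms in $X\in\mathbb R^q$.

A generic choice has this property. Indeed, cubes of linear forms span the cubic forms, so some $R$ of them form a basis. The $R\times q$ coefficient matrix of these linear forms has rank $q$ and can be completed to an invertible matrix. Each $\mathcal L$ thus imposes a nonempty Zariski open condition, which is unaffected by normalizing columns.

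Fix $\alpha\in(5/3,2)$ such that

$$1-\alpha/2<\lambda_{\min}(G_{\mathcal L}^\top G_{\mathcal L})\qquad\text{for all }\mathcal L.\tag{3.2}$$

Let $H$ be the symmetric matrix with zero diagonal and, for $j\ne j'$,

$$H_{jj'}=\begin{cases}-\mathbf g_j^\top\mathbf g_{j'},& j,j'\text{ in the same row},\\ \phantom{-}\mathbf g_j^\top\mathbf g_{j'},& j,j'\text{ in different rows}.\end{cases}$$

Place three soft blocks at each site, so that $n=3R^2$. Let $\Sigma:\mathbb R^n\to\mathbb R^{R^2}$ add the three entries at each site. We shall apply Theorem 2.3 with

$$J=\Sigma^\top H\Sigma,\qquad B=\eta\,\Pi G\Sigma,$$

where $\eta>0$ is small.

**Step 2: The active blocks.** Given a pattern $\mathbf s$, give each site the majority sign of its three blocks. Either some row has only positive sites, or every row has a negative site. In the first case let $\mathcal L$ be such a row and put $\sigma=1$. In the second case let $\mathcal L$ contain one negative site from each row and put $\sigma=-1$. In both cases the principal submatrix of $H$ on $\mathcal L$ is

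$$H_{\mathcal L}=-\sigma(\Gamma-I),\qquad\Gamma=G_{\mathcal L}^\top G_{\mathcal L}.\tag{3.3}$$

At each site of $\mathcal L$, declare two blocks of sign $\sigma$ to be active. For all other blocks put $p_i(\mathbf s)=\omega$, a large number.

**Step 3: Tuning.** If the active blocks at site $j$ have operating points $p',p''$, define

$$Y_j(\xi)=\sum_{p=p',\,p''}\big[\Psi^{-1}(\Psi(p)+\xi)-p\big].$$

Then $Y_j(0)=0$ and $0<Y_j'\le2/\alpha$. With $\chi(p)=1/(\alpha+3p^2)$,

$$Y_j'(0)=\chi(p')+\chi(p''),\qquad Y_j''(0)=-6p'\chi(p')^3-6p''\chi(p'')^3.$$

Let $p_0=\sqrt{(2-\alpha)/3}$. At $(p',p'')=(p_0,-p_0)$ these two numbers are $1$ and $0$. Their Jacobian determinant with respect to $(p',p'')$ is

$$-12\,\chi'(p_0)\chi(p_0)^3\big(1-3(2-\alpha)\big)\neq0.$$

We can therefore arrange $Y_j'(0)=1$ and $Y''_j(0)=\gamma_j$ for any sufficiently small $\gamma_j$.

The assertion of the theorem is invariant under scaling $\kappa$, so we may assume $\kappa$ small. By (3.1), we can choose the active entries of $\mathbf p(\mathbf s)$, independently of $\eta$ and $\omega$, so that

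$$\kappa(X)=\frac16\sum_{j\in\mathcal L}\gamma_j(G_{\mathcal L}^{-1}X)_j^3.\tag{3.4}$$

**Step 4: The response.** We have

$$|\Psi(p+u)-\Psi(p)|\ge|u|\max\{u^2/4,\;3p^2/4\}.$$

Hence the solutions $\mathbf u$ of (2.3) are bounded uniformly in $\omega$, and their inactive entries are $O(\omega^{-2})$. Consider any limit of solutions as $\omega\to\infty$, with $\mathbf s$ fixed, and let $\mathbf y$ be the restriction of $\Sigma\mathbf u$ to $\mathcal L$. By (2.3) and (3.3),

$$y_j=Y_j(\xi_j),\qquad \boldsymbol\xi+(\Gamma-I)\mathbf y=\sigma\eta\,G_{\mathcal L}^\top X.\tag{3.5}$$

Since $\xi_jy_j\ge\alpha y_j^2/2$, multiplying by $\mathbf y^\top$ and using (3.2) shows that $\mathbf y=O(\eta)$. Therefore $\xi_j=y_j-\gamma_jy_j^2/2+O(\eta^3)$, and

$$\Gamma\mathbf y=\sigma\eta\,G_{\mathcal L}^\top X+\tfrac12(\gamma_jy_j^2)_{j\in\mathcal L}+O(\eta^3).$$

In particular $\mathbf y=\sigma\eta\,G_{\mathcal L}^{-1}X+O(\eta^2)$. Insert this in the quadratic term, multiply by $\eta\Pi G_{\mathcal L}^{-\top}$, and use (3.4). The result is

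$$B\mathbf u=\sigma\eta^2X+\eta^3\nabla\kappa(X)+O(\eta^4).\tag{3.6}$$

The first term is annihilated by $I-XX^\top$.

Take $F=\eta^{-3}F_\tau$ and $\psi=\eta^{-3}\psi_\tau$. First choose $\eta$ so that the remainder in (3.6), divided by $\eta^3$, is below $\varepsilon/3$. There are finitely many patterns and $X$ ranges over a compact set. Hence a sufficiently large $\omega$ makes the projected error less than $2\varepsilon/3$ for all solutions of (2.3). By Theorem 2.3, a sufficiently small $\tau$ then makes it less than $\varepsilon$ at all critical points. The number $k=n+2^n$ depends only on $q$. □

Because $X$ may itself be a polynomial map, Theorem 3.1 can be iterated.

**Theorem 3.2.** *For all $\ell$ and $D$ there is a $k$ with the following property. If $P,Q$ are polynomials of degree at most $D$ and $Q>0$ on $\mathcal M_\ell$, then $P/Q$ is represented within any $\varepsilon>0$ by a member of $\mathcal B$ with $k$ auxiliary blocks.*

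*Proof.* Suppose first that $Q=1$. We use induction on $D$, for all $\ell$ at once. The case $D\le2$ is trivial. For $D\ge3$, let $X(\mathbf x)$ be the $(D-2)$nd tensor power of the unit vector $(1,\mathbf x)/\sqrt{1+\ell}$. Since $D\le3(D-2)$, we have $P=\kappa(X)$ for a cubic form $\kappa$.

Derivatives of $X$ along $\mathcal M_\ell$ are bounded and orthogonal to $X$. By Theorem 3.1, functions $F(\mathbf z)+X(\mathbf x)^\top\psi(\mathbf z)$ therefore represent $P$ arbitrarily well. The first term is in $\mathcal B$ and the second has degree at most $D-1$. The induction hypothesis and composition finish this case.

For general $Q$ it now suffices to represent $P/Q$ by polynomials of bounded degree with one auxiliary block. Put $v=z_2/\tau$ and $e=Qv-P$, and take

$$F=z_1\Big[\tau^{-3}\big(1+\tfrac12z_2^2\big)-\tfrac K2e^2\Big]+v.$$

Fix $K>0$ and let $\tau\to0$. The bracket is eventually positive. As in Lemma 2.2, a critical point in $\mathbf z$ has $z_j=0$ for $j>2$. Eliminating the multiplier from the remaining two equations gives

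$$z_1=z_1^2KQe+\tfrac32\tau v^3-\tfrac K2\tau^2ve^2.\tag{3.7}$$

Suppose $|v|$ exceeds a suitable constant. Then $e$ has the sign of $v$, and the sum of the last two terms has that sign and modulus at least $\tau|v|^3$. Equation (3.7) gives $\tau|v|^3\le1$, so $|z_1|\to1$. It also gives $|z_1|KQ|e|\le1$. Thus $v$ is bounded in all cases, and (3.7) yields $z_1KQe\to1$ uniformly. Consequently

$$\operatorname{grad}_{\mathbf x}F=\frac{\operatorname{grad}P-v\operatorname{grad}Q}{Q}+o(1),\qquad \Big|v-\frac PQ\Big|=\frac1{KQ^2}+o(1).$$

Choose $K$ large and then $\tau$ small. □

The limits above were taken without rates. Since $k$ is independent of the coefficients and of $\varepsilon$, an efficient construction follows nonetheless.

**Corollary 3.3.** *Fix $\ell$ and $D$. Given $P,Q$ as in Theorem 3.2 with rational coefficients, and a rational $\varepsilon>0$, one can compute in polynomial time a rational $F\in\mathcal B$ and a rational $\rho>0$ satisfying (2.2) for $f=P/Q$.*

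*Proof.* The pairs $(F,\rho)$ satisfying (2.2) form a nonempty subset of a space of fixed dimension. This set is open because $\mathcal M_{\ell+k}$ is compact. It is defined by a first-order formula over the reals with a fixed number of variables and of polynomials, all of fixed degree. For such formulas, cylindrical algebraic decomposition runs in time polynomial in the bit length of the coefficients [3, Chapter 11]. Our set contains a cell of full dimension, and root isolation supplies a rational sample point in that cell. □

## 4. Reduction of smooth functions

Let $N=md$. Call a function $f$ on $[-2,2]^N$ *admissible* if it is supplied with

* a bound $L\ge1$ for $|f|$, for $\|\nabla f\|$, and for the Lipschitz constant of $\nabla f$;
* a program that evaluates $f$ and $\nabla f$ at rational points to $b$ bits, in time bounded by a fixed polynomial in $b$ and the lengths of the point and the program.

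Below, "poly" denotes a polynomial in the input size, which includes $N$, the program, $\log L$ and $\log(1/\varepsilon)$.

A *bounded circuit* is a sequence of polynomially many additions and multiplications, starting from the coordinates and from rational constants of polynomial length, all of whose values are bounded by $2^{\rm poly}$ on $[-1,1]^N$. By induction on the gates, their first and second derivatives are also bounded by $2^{\rm poly}$. Likewise, sufficiently small $C^1$ errors introduced at the gates are amplified by at most $2^{\rm poly}$.

**Lemma 4.1.** *Given an admissible $f$ and $\varepsilon>0$, one can construct in polynomial time a bounded circuit whose output $p$ satisfies $\|\nabla p-\nabla f\|\le\varepsilon$ on $[-1,1]^N$.*

*Proof.* The polynomial $g(t)=3t^2-2t^3$ maps $[0,1]$ to itself. It satisfies $g(1-t)=1-g(t)$, $g(t)\le3t^2$ and $0\le g'(t)\le\min\{3/2,6t\}$. On $[1/4,3/4]$ it multiplies the distance from $1/2$ by at least $11/8$. Applying it $O(\log(R/\beta))$ times to $(1+t)/2$ therefore gives a *switch* $[-1,1]\to[0,1]$. The switch has slope at most $(R/\beta)^{O(1)}$, and for $|t|\ge\beta$ it is within $2^{-R}$, in $C^1$, of the indicator of $t>0$.

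Let $h=2^{-b}$ and $\gamma=1/(2N+2)$. In this proof, poly may also depend on $b$. For $j=0,\dots,N$, let $\Delta_j(\mathbf x)$ be the least distance of any $x_i/h$ from $\mathbb Z+j/(N+1)$. Each coordinate is at distance less than $\gamma$ from at most one of these grids. Hence every $\mathbf x$ has $\Delta_j(\mathbf x)\ge\gamma$ for some $j$.

For grid $j$, locate the cell containing $\mathbf x$ by binary search in each coordinate, using switches for the comparisons. Feed the digits to a Boolean circuit that evaluates $f$ and $\nabla f$ to accuracy $h^2$ at the center of the cell, with NAND computed as $1-uv$. All digits and Boolean values stay in $[0,1]$ for every input. Form the first-order Taylor polynomial at the center and call the result $T_j$. With sufficiently accurate switches,

$$|T_j-f|=O(NLh^2),\qquad\|\nabla(T_j-f)\|=O(NLh)\qquad\text{where }\Delta_j\ge\gamma/2.$$

On the whole cube, $T_j-f$ has $C^1$ norm at most $2^R$ for some $R={\rm poly}$.

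Next consider

$$\tfrac12\cos\big(\tfrac32\pi\gamma\big)-\tfrac12\cos2\pi\Big(\frac{x_i}h-\frac j{N+1}\Big).$$

This is $-\Omega(\gamma^2)$ when $x_i/h$ is within $\gamma/2$ of the grid, and $\Omega(\gamma^2)$ when it is at distance at least $\gamma$. A bounded circuit approximates it in $C^1$, by a Taylor polynomial for $e^{2\pi\mathrm ix_i}$ followed by $b$ squarings. Apply a switch of accuracy $2^{-R}h^2$ and multiply over $i$. We obtain $\pi_j\in[0,1]$ with $\|\nabla\pi_j\|\le{\rm poly}/h$. Where $\Delta_j<\gamma/2$,

$$\pi_j\le{\rm poly}\cdot2^{-R}h^2,\qquad\|\nabla\pi_j\|\le{\rm poly}\cdot2^{-R}h.$$

The same bounds hold for $1-\pi_j$ where $\Delta_j\ge\gamma$.

Put $\omega_j=\pi_j\prod_{i<j}(1-\pi_i)$ and $p=\sum_j\omega_jT_j$. Then

$$p-f=\sum_j\omega_j(T_j-f)-f\prod_j(1-\pi_j).$$

The preceding estimates bound the gradient of each term by ${\rm poly}\cdot Lh$. A polynomially large $b$ completes the proof. □

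**Lemma 4.2.** *Given a bounded circuit with $T$ gates and output $p$, and $\varepsilon>0$, one can construct in polynomial time a function $E$ on $\mathcal M_{m+T}$ and a $\delta>0$ such that every $\delta^2$-critical point of $E$ projects to an $\varepsilon$-critical point of $p$ on $\mathcal M_m$. The function $E$ is a sum of $T+1$ rational functions of bounded degree, each having a positive denominator and involving at most three blocks.*

*Proof.* Encode and decode real numbers by

$$\mathbf h(v)=\frac{(1-\tau^2v^2,\;2\tau v,\;0,\dots,0)}{1+\tau^2v^2}\in S,\qquad\nu(\mathbf z)=\frac{z_1z_2}{2\tau}.$$

The function $\nu$ is even, and $\nu(\mathbf h(v))=v(1-\tau^2v^2)/(1+\tau^2v^2)^2$.

Give gate $k$ a block $\mathbf z_k$. Let $\mathbf h_k$ be $\mathbf h$ applied to the operation of that gate, with the value of each earlier gate $j$ replaced by $\nu(\mathbf z_j)$. For any signs $s_k$, the recursion

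$$\mathbf z_k=s_k\mathbf h_k\tag{4.1}$$

produces the same output $\tilde p(\mathbf x)=\nu(\mathbf z_T)$. Fix $\tau=2^{-\rm poly}$ so that $\|\nabla\tilde p-\nabla p\|\le\varepsilon/2$, and put

$$E=\sum_k\mathbf z_k^\top\mathbf h_k+\delta\,\nu(\mathbf z_T).$$

From here on, $O(\cdot)$ hides factors $2^{\rm poly}$ independent of $\delta$.

At a $\delta^2$-critical point, choose $s_k$ with $s_k\mathbf z_k^\top\mathbf h_k\ge0$, and put $\mathbf d_k=\mathbf z_k-s_k\mathbf h_k$. The component of $\mathbf h_k$ tangent at $\mathbf z_k$ has norm at least $\|\mathbf d_k\|/\sqrt2$. Since $\|\mathbf h_j\|\equiv1$, we also have $(D\mathbf h_j)^\top\mathbf z_j=(D\mathbf h_j)^\top\mathbf d_j$. The equation for $\mathbf z_k$ thus gives

$$\|\mathbf d_k\|=O\Big(\delta+\sum_{j>k}\|\mathbf d_j\|\Big).$$

By backward induction, all $\mathbf d_k$ are $O(\delta)$. By forward induction, $\mathbf z$ is within $O(\delta)$ of the solution of (4.1).

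On $\mathcal M_{m+T}$, the function $E$ differs by a constant from

$$\hat E=-\tfrac12\sum_ks_k\|\mathbf d_k\|^2+\delta\,\nu(\mathbf z_T),$$

whose Euclidean gradient at our point is $O(\delta)$. Given a unit tangent vector $\dot{\mathbf x}$, define $\dot{\mathbf z}_k$ recursively by requiring $\dot{\mathbf d}_k=0$. Then $\dot{\mathbf z}_k\perp\mathbf h_k$, so $(\dot{\mathbf x},\dot{\mathbf z})$ is tangent up to $O(\delta)$. The derivative of $\hat E$ in this direction is therefore $O(\delta^2)$. It also equals

$$\delta\,\nabla\nu(\mathbf z_T)^\top\dot{\mathbf z}_T=\delta\big(\nabla\tilde p(\mathbf x)^\top\dot{\mathbf x}+O(\delta)\big).$$

Hence $\operatorname{grad}\tilde p(\mathbf x)=O(\delta)$, and $\delta=2^{-\rm poly}$ suffices. □

## 5. Passage to correlation matrices

It remains to remove the fourth harmonics, the linear terms and the diagonal blocks.

**Lemma 5.1.** *Finding an $\varepsilon$-critical point of a rational $F\in\mathcal B$ reduces in polynomial time to $\mathrm{MEP}_d$ for a correlation matrix.*

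*Proof.* Each of the three steps introduces a parameter $K$. It converts any $1/K$-critical point of the new function into an $O(1/K)$-critical point of the old one, with an implied constant $2^{\rm poly}$ independent of $K$. The three parameters can thus be chosen successively with polynomial bit length.

**Step 1: Fourth harmonics ($d=2$).** Write the fourth harmonic of a block $X=e^{\mathrm i\theta}$ as $-\mu^2\cos(4\theta+2\gamma)$, and put $g(t)=\mu\cos(2t+\gamma)$. Replace this block by two blocks $x=e^{\mathrm i\alpha}$ and $x'=e^{\mathrm i\beta}$. In the quadratic part of $F$ substitute

$$X=\frac{x+x'}2+e^{\mathrm i\pi/4}\,\frac{x-x'}2,\tag{5.1}$$

and replace the harmonic by the quadratic function

$$K^2\cos(\alpha-\beta)+K\big(g(\alpha)-g(\beta)\big).\tag{5.2}$$

Write $x'=sxe^{\mathrm i\varphi}$ with $s=\pm1$ and $|\varphi|\le\pi/2$. The equation for $\beta$ gives $sK^2\sin\varphi+Kg'(\alpha+\varphi)=O(1)$. Therefore $\varphi=-sg'(\alpha)/K+O(K^{-2})$. It follows that $X=e^{\mathrm i\theta}+O(1/K)$, where $\theta=\alpha$ if $s=1$ and $\theta=\alpha+\pi/4$ if $s=-1$.

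The field $\partial_\alpha+\partial_\beta$ rotates $X$ at unit speed. Applied to (5.2), it gives, up to $O(1/K)$,

$$sg'(\alpha)g''(\alpha)=4s\mu^2\sin(4\alpha+2\gamma)=4\mu^2\sin(4\theta+2\gamma).$$

For either sign, this is the derivative of the harmonic that was removed.

**Step 2: Linear terms.** Write the function, up to a constant, as $F_2+F_1$ with $F_i$ homogeneous of degree $i$. Add a block $\mathbf x_0$ and take

$$F_2(\mathbf x)+(\mathbf 1^\top\mathbf x_0)F_1(\mathbf x)+K\mathbf x_0^\top\operatorname{diag}\{1,\dots,d\}\,\mathbf x_0.$$

The equation for $\mathbf x_0$ places it within $O(1/K)$ of $s\mathbf e_a$ for some $a$ and some sign $s$. Then $s\mathbf x$ is the required point.

**Step 3: Diagonal blocks.** Subtract a multiple of $I$ from each diagonal block to make it traceless. A traceless quadratic form vanishes at some unit vector, and its restriction to the orthogonal complement is again traceless. So there is an orthonormal basis $\mathbf b_1,\dots,\mathbf b_d$ in which the block has zero diagonal.

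Replace the corresponding variable $X$ by $d$ blocks $\mathbf x^{(1)},\dots,\mathbf x^{(d)}$, substitute

$$X=\sum_a\mathbf b_a\mathbf b_a^\top\mathbf x^{(a)},\tag{5.3}$$

and add $K\sum_{a\ge2}\mathbf x^{(1)\top}\mathbf x^{(a)}$. The new form has zero diagonal blocks.

The equations for $a\ge2$ give $\mathbf x^{(a)}=\pm\mathbf x^{(1)}+O(1/K)$. Thus $X=W\mathbf x^{(1)}+O(1/K)$ for an orthogonal matrix $W$. A common infinitesimal rotation $Z$ of the $d$ blocks leaves the added term unchanged and moves $X$ with velocity $WZ\mathbf x^{(1)}+O(1/K)$. The vectors $WZ\mathbf x^{(1)}$ with $\|Z\|\le1$ include all unit tangent vectors at $W\mathbf x^{(1)}$. These blocks $W\mathbf x^{(1)}$ therefore form the required point.

The irrational numbers used in Steps 1 and 3 are algebraic of bounded degree. They can be approximated to polynomially many bits in polynomial time, so coefficients and output points may be rounded to rationals. Finally, scale the matrix and the tolerance so that the matrix has norm below one, and add $I$. □

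We can now state the main theorem.

**Theorem 5.2.** *Fix $d\ge2$. Given an admissible function $f$ and a rational $\varepsilon>0$, one can construct in polynomial time a rational correlation matrix $A$ with $d\times d$ blocks and a rational $\varepsilon'>0$ with the following property. From every $\varepsilon'$-critical point of $\mathbf x^\top A\mathbf x$, one can compute in polynomial time an $\varepsilon$-critical point of $f$ on $\mathcal M_m$.*

*Proof.* Apply Lemmas 4.1 and 4.2, each with $\varepsilon/2$, to obtain $E$ and $\delta$. By Corollary 3.3, represent the $j$th term of $E$ within $\delta^2/(2T+2)$ by some $F_j\in\mathcal B$, with tolerance $\rho_j$ and its own auxiliary blocks. If the projected gradient of $\sum_jF_j$ has norm at most $\min\{\delta^2/2,\min_j\rho_j\}$, then deleting these auxiliary blocks leaves a $\delta^2$-critical point of $E$. Now apply Lemma 5.1 to $\sum_jF_j$. □

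## 6. Complexity analysis

We use two published results.

**(A)** [10, Lemma 2 and its proof]. It is PLS-hard to find an $\varepsilon$-critical point of a bounded, polynomial-time computable function $g:\mathbb R^2\to\mathbb R$ that is Lipschitz and has Lipschitz gradient, the bounds and $\varepsilon$ being given in binary. The hard functions have a known period $M$ in each variable.

**(B)** [6, Theorems 5.1 and 6.1]. It is CLS-hard to find an $\varepsilon$-KKT point for minimizing $g$ over a square, where $g$ and $\nabla g$ are polynomial-time computable and promised to be $L$-Lipschitz, with $L$ and $\varepsilon$ in binary. At such a point, $-\nabla g$ is within $\varepsilon$ of the normal cone of the square.

**Theorem 6.1.** *For every even $d\ge2$, $\mathrm{MEP}_d$ is PLS-complete. For every odd $d\ge3$, it belongs to PLS and is CLS-hard. Both hardness statements hold for correlation matrices.*

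*Proof.* For membership, take as candidates the rational points of $\mathcal M_m$ of a suitable polynomial bit length. Stereographic projection allows accurate rounding to such points in polynomial time. If a candidate is not $\varepsilon$-critical, a projected gradient step followed by rounding increases $r$ by $\Omega(\varepsilon^2/\|A\|)$. The integer part of a suitable multiple of $r$ is thus a PLS potential.

For hardness, Theorem 5.2 leaves only the task of supplying admissible functions.

**Case I: $d$ even.** View the function in (A) as a function $g(X_1,X_2)$ on two unit circles. Extend it to $\mathbb R^2\times\mathbb R^2$ so that it is radially constant near these circles, with a piecewise polynomial cutoff near $X_i=0$. Split $\mathbf x_i\in\mathbb R^d$ into $d/2$ planar components $\mathbf x_i^{(a)}$, put $X_i=\sum_a\mathbf x_i^{(a)}$, and define on $\mathcal M_2$

$$f=g(X_1,X_2)+K\sum_{i,a}a\,\|\mathbf x_i^{(a)}\|^2.$$

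For large $K=2^{\rm poly}$, each block of a $1$-critical point lies close to one coordinate plane, so $\|X_i\|$ is close to one. Rotating all components of $\mathbf x_i$ together preserves the second term and rotates $X_i$. Hence both angular derivatives of $g$ are bounded by $\|\operatorname{grad}f\|$. Sufficiently accurate critical points of $f$ therefore solve (A).

**Case II: $d$ odd.** Rescale the square in (B) to $\Omega=[-1/4,1/4]^2$, and assume $\varepsilon<1/2$ and $L\ge1$. Put $\rho=\varepsilon/(10L)$. Let $\Omega'$ be the concentric square with margin $2\rho$, regarded as a subset of $\mathbb R^{d-1}$. Take a piecewise polynomial $C^2$ cutoff $\chi$ that vanishes outside $\Omega$ and equals one within distance $\rho$ of $\Omega'$. Set

$$G(\mathbf y)=(\chi g)(y_1,y_2)+K\operatorname{dist}(\mathbf y,\Omega')^2.$$

For large $K=2^{\rm poly}$, we have $\|\nabla G\|\ge1$ at distance at least $\rho$ from $\Omega'$, and the radial derivative of $G$ is at least one for $\|\mathbf y\|\ge1/2$.

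If $\|\nabla G(\mathbf y)\|\le\varepsilon/2$, then $\chi=1$ near $(y_1,y_2)$. Move each of $y_1,y_2$ that lies outside the range of $\Omega'$ to the adjacent side of $\Omega$. The first two components of the penalty gradient are normal to $\Omega$ at the new point, and $\nabla g$ changes by at most $3L\rho$. The new point is thus an $\varepsilon$-KKT point.

Let $\vartheta(t)=3t-4t^3$ for $|t|\le1/2$ and $\vartheta(t)=\operatorname{sgn}t$ otherwise. With $C\ge1+\max_{\|\mathbf y\|\le1}|G|$, define on $S$

$$f(\mathbf x)=\vartheta(x_1)\big(C-G(x_2,\dots,x_d)\big).$$

For $|x_1|\le1/2$, the derivative along the meridian toward $\mathbf e_1$ is at least $\vartheta'(x_1)/2+x_1\vartheta(x_1)\ge1/2$. On the two remaining caps, $f=\pm(C-G)$ and $\|\nabla G\|\le2\|\operatorname{grad}f\|$. Every $\varepsilon/4$-critical point of $f$ therefore solves (B). □

The tolerance in Theorem 6.1 is exponentially small. This is natural, because gradient ascent reaches an inverse-polynomial residual for a correlation matrix in polynomial time. For the distance to a solution, however, constant accuracy is already hard.

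**Corollary 6.2.** *Given a rational correlation matrix, consider finding $\tilde{\mathbf x}$ such that*

$$\max_i\|\tilde{\mathbf x}_i-\mathbf x_i^*\|\le\frac1{30\sqrt d}$$

*for some exact solution $\mathbf x^*$ of (1.2). This is PLS-hard for every even $d\ge2$ and CLS-hard for every odd $d\ge3$.*

*Proof.* Let $f$ be the hard function in the preceding proof, and put $\mathbf c(t)=(\cos t,\sin t,0,\dots,0)$. Introduce a block $\mathbf y_{a,j}$ for each scalar coordinate $x_a$ and each $0\le j\le b$, and apply Theorem 5.2 to

$$f(\mathbf x)+\sum_{a,j}\mathbf y_{a,j}^\top\mathbf c(2^jx_a).$$

At a sufficiently accurate critical point, $\mathbf y_{a,j}$ is as close as we wish to $\pm\mathbf c(2^jx_a)$. Since $\mathbf c'\perp\mathbf c$, the point $\mathbf x$ is then an accurate critical point of $f$.

An exact solution $\mathbf x^*$ determines such a point through (5.3) and (5.1), up to a sign and a negligible error. These two formulas magnify blockwise errors by at most $2\sqrt d$. From $\tilde{\mathbf x}$ we thus obtain each $\pm\mathbf c(2^jx_a)$ within $1/10$, and hence each $2^jx_a$ modulo $\pi$ within $1/5$. Starting from $|x_a|\le1$ and increasing $j$, these data determine $x_a$ within $2^{-b}$. A polynomially large $b$ suffices. □

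**Example 2.** Let $A$ be a correlation matrix with $d=3$, and let $\sigma_i^a$ be the Pauli matrices acting on qubit $i$. In a product state with Bloch vectors $\mathbf x_i$, the Hamiltonian

$$\sum_{i\ne j}\sum_{a,b}(A_{ij})_{ab}\,\sigma_i^a\sigma_j^b$$

has energy $r(\mathbf x)-m$. Its self-consistent mean-field equations, a nonlinear eigenvector problem of the kind discussed in [2, Section 6.2], are therefore (1.2). By Theorem 6.1, finding any product state that is self-consistent to a tolerance given in binary is CLS-hard. With real amplitudes and the two real Pauli matrices we have $d=2$, and the problem is PLS-complete.

## 7. Conclusions

When the number of sets is unrestricted, two variables per set already make the MEP as hard as any local search problem. For every fixed $d\ge2$, no polynomial-time starting point strategy, followed by a polynomial amount of work with the Horst, Gauss-Seidel, Rayleigh quotient or any other iteration, can always reach a prescribed residual unless every problem in CLS is solvable in polynomial time. The same holds for approaching an exact solution to within a small constant distance. This gives a conditional negative answer, in the worst case, to the question of extending efficient eigenvalue techniques to the MEP.

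The results have three limitations. The reductions have very large constants and use entries of widely different magnitudes, so they say nothing about typical data or a fixed number of sets. For odd $d$ we have not proved completeness for a named class. There $\mathcal M_m$ has nonzero Euler characteristic, which gives a second, topological reason for solutions to exist, as in [8], and we do not expect PLS-hardness. Finally, our construction for $d=2$ uses general $2\times2$ blocks. It does not cover blocks that are multiples of rotations, which correspond to Hermitian matrices acting on unimodular vectors.
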